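# The Minimax Exponent for Double Negative Control Inference in Test-Negative Designs with Smooth Bridge Functions and a $k$-Level Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Shi, Miao and Tchetgen Tchetgen showed that two negative controls can remove confounding and selection bias from a test-negative design (TND) study. Their root-$n$ estimator needs a parametric model for a confounding bridge function. We determine how far this requirement can be relaxed.

We work in their constant odds ratio model, with $d$ continuous covariates and with a hidden confounder and two negative controls that each take $k$ values. The treatment and outcome bridge functions are Hölder smooth of orders $\alpha,\gamma\ge0$, with $s=\alpha+\gamma>0$. The covariate density and the association between the negative controls satisfy uniform overlap and relevance conditions, but need not be smooth. Writing $\sigma=\min(\alpha,1)+\min(\gamma,1)$, we prove that the minimax root mean squared error for the log odds ratio is $n^{-\vartheta_k+o(1)}$, where

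$$\vartheta_k=\min\left\{\frac12,\ \frac{ks+\sigma}{kd+2\sigma}\right\}.$$

Root-$n$ estimation is possible exactly when $s\ge d/2$. Below this threshold, each additional level of the hidden confounder strictly lowers the exponent. The lower bound persists when the negative controls are nearly perfect, the covariates are nearly uniform, and the infection is arbitrarily rare.

## 1 Introduction

### 1.1 Negative controls in test-negative design studies

A TND study enrolls patients who seek care and compares vaccination between those who test positive and those who test negative (Jackson and Nelson, 2013). An unmeasured trait such as healthcare seeking behavior can affect vaccination, infection and enrollment at once. Building on proximal causal inference (Miao et al., 2018; Cui et al., 2020), Li et al. (2022a) corrected the resulting bias with a negative control exposure (NCE) and a negative control outcome (NCO). Their estimator of vaccine effectiveness (VE) weights cases by a treatment confounding bridge function. Its large-sample theory assumes a correct parametric model for that function.

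Li et al. (2022b) added an outcome bridge function and obtained a doubly robust estimator that allows nonparametric fitting. Its bias is controlled by the product of the two fitting errors. At the usual rates for Hölder functions, this product is

$$n^{-\alpha/(2\alpha+d)-\gamma/(2\gamma+d)}. \tag{1}$$

We ask for the best accuracy that any estimator can achieve when only the bridge functions are assumed smooth. For a constant odds ratio, a $k$-level confounder and $k$-level negative controls, and under uniform overlap and relevance, the optimal exponent is $\vartheta_k$. Whenever (1) is slower than root-$n$, this is a polynomial improvement.

One might expect a fixed number of confounder levels to affect only constants. We show that it enters the exponent. To our knowledge, no minimax exponent for this model has been published.

### 1.2 Minimax theory with rough nuisance functions

Without hidden confounding, the threshold $s=d/2$ is familiar from higher-order influence functions. These give the rate $n^{-2s/(2s+d)}$ below the threshold when the covariate density is smooth enough (Robins et al., 2008, 2009). Constancy of the target can be exploited by comparing subjects with similar covariates. See Robins et al. (2008) and Shen et al. (2020) for a constant variance, and Zeng et al. (2024) for a constant treatment effect with discrete covariates.

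The closest work concerns a constant variance under a rough covariate density. For regression smoothness $\alpha>1$ and $d>4\alpha$, Dobriban et al. (2026) combined local polynomials with close pairs to reach $n^{-2(\alpha+1)/(d+4)}$. Aronow and Lopatto (2026) developed lower bounds that exploit the unknown density. Our formula gives this exponent when $k=1$ and $\gamma=\alpha$, and we claim no novelty for that case.

Our use of two scales follows this line of work. So does the strategy of local signed updates that couple smooth functions to a rough density. The hidden confounder requires two further ingredients: a polynomially corrected determinant for the upper bound, and a pigeonhole argument over the $k$ levels for the lower bound. Our proofs do not rely on results from these papers.

### 1.3 Outline

Section 2.1 states the model. Section 2.2 gives the estimator, and Section 2.3 gives the lower bound. Section 3 compares exponents numerically, and Section 4 discusses limitations. All proofs are in the appendices.

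## 2 Method

### 2.1 Preliminary: the model and its bridge functions

Let $A$, $Y$ and $S$ be binary indicators of vaccination, infection and selection. The measured covariates are $X\in[0,1]^d$. The hidden confounder $U$, the NCE $Z$ and the NCO $W$ take values in $\{1,\dots,k\}$. We observe $n$ independent copies of $(X,A,Y,Z,W)$ given $S=1$.

**Assumption 1** (Constant odds ratio model; Li et al., 2022a, Section 2.6).

(a) $Y=Y(A)$ and $A\perp Y(a)\mid U,X$. Every value of $(A,Y,U)$ has positive probability given $X$ and $S=1$.

(b) The odds ratio of $A$ and $Y$ given $(U,X)$ is a constant $e^{\beta_0}$.

(c) $P(S=1\mid A=a,Y=1,U,X)/P(S=1\mid A=a,Y=0,U,X)$ does not depend on $a$.

(d) $Z\perp(Y,S)\mid A,U,X$ and $W\perp(A,Z,S)\mid U,X,Y$.

On the odds ratio scale, VE is $1-e^{\beta_0}$. From now on, probabilities are conditional on $S=1$ unless stated otherwise. Let $p$ be the density of $X$. Let $P_{ay}(x)$ be the $k\times k$ matrix with $(z,w)$ entry $P(A=a,Y=y,Z=z,W=w\mid X=x)$, and put $C=P_{00}$.

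By (b) and (c), the odds ratio given $(U,X)$ is still $e^{\beta_0}$ in the selected sample. Together with (d), this gives

$$P_{ay}(x)=e^{\beta_0ay}F_a(x)G_y(x) \tag{2}$$

for nonnegative matrices $F_a$, indexed by $(z,u)$, and $G_y$, indexed by $(u,w)$. Fix a constant $B>1$.

**Assumption 2** (Uniform overlap and relevance). For every $x$:

(a) $|\beta_0|\le B$, $\ 1/B\le p(x)\le B$, and $P(A=Y=1\mid X=x)\ge1/B$.

(b) $P_{10}(x)$ is nonsingular, and $t^\top\Gamma C(x)t\ge|t|^2$ for all $t\in\mathbb R^k$. Here $\Gamma$ is an unknown matrix that does not depend on $x$ and has operator norm at most $B$.

Part (b) prevents the association between the negative controls from vanishing or reversing as $x$ varies. For large $B$, the condition on $C$ holds if $C(x)$ stays near one nonsingular matrix. It also holds if $C(x)$ is diagonally dominant by rows and columns with a fixed margin.

Under Assumption 2, $F_0$, $F_1$ and $G_0$ are invertible. With $L=F_1F_0^{-1}$ and $R=G_0^{-1}G_1$, equation (2) becomes

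$$P_{ay}=e^{\beta_0ay}L^aCR^y. \tag{3}$$

The treatment bridge vectors $q_a(x)$ of Li et al. (2022a) solve $q_a^\top P_{a0}=\mathbf 1^\top(P_{00}+P_{10})$. The outcome bridge vector $h(x)$ of Li et al. (2022b), at $A=0$, solves $P_{00}h=P_{01}\mathbf 1$. Hence, with $\rho=L^\top\mathbf 1$,

$$q_0=\mathbf 1+\rho,\qquad q_1=\mathbf 1+L^{-\top}\mathbf 1,\qquad h=R\mathbf 1. \tag{4}$$

The identity $P(A=Y=1\mid X)=e^{\beta_0}\rho^\top Ch$ identifies $\beta_0$.

For $\alpha>0$, let $\|\cdot\|_\alpha$ be the usual Hölder norm, based on derivatives of order at most $\lceil\alpha\rceil-1$. Let $\|\cdot\|_0$ be the supremum norm on bounded measurable functions. For vectors and matrices, take the largest norm of an entry.

**Assumption 3** (Smooth bridge functions). $\|q_0\|_\alpha$, $\|q_1\|_\alpha$ and $\|h\|_\gamma$ are at most $B$, where $\alpha,\gamma\ge0$ and $s=\alpha+\gamma>0$.

When $\gamma=0$, only the treatment bridge is smooth. This is the nonparametric counterpart of the model of Li et al. (2022a).

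Let $\mathcal P$ be the class of observed laws allowed by Assumptions 1–3. Write $\bar\alpha=\min(\alpha,1)$, $\bar\gamma=\min(\gamma,1)$ and $\sigma=\bar\alpha+\bar\gamma$. Recall that $\vartheta_k=\min\{1/2,(ks+\sigma)/(kd+2\sigma)\}$.

### 2.2 Tackling continuous covariates with a two-scale estimator

After vaccinated cases are weighted by $e^{-\beta_0}$, the table of $(A,Z)$ against $(Y,W)$ at a fixed $x$ has rank $k$. Its minors of order $k+1$ therefore vanish. We estimate such a determinant in very small cubes, in the spirit of Mantel and Haenszel (1959).

Variation of the bridge functions within a small cube causes bias. We reduce it by subtracting polynomials fitted in larger cubes. These cubes contain too few subjects for consistent fitting, so we replace matrix inverses by adjugates, which can be estimated without bias.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and set

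$$1/\ell=\lceil n^{1/d}\rceil,\qquad 1/\lambda=\left\lceil n^{(1-2s/d)_+/(kd+2\sigma)}\right\rceil .$$

**Algorithm 1** (Two-scale negative control estimator).

1. Draw three independent Poisson$(n/6)$ numbers and form disjoint subsamples of those sizes. Return $0$ if their sum exceeds $n$.

2. Partition $[0,1]^d$ into coarse cubes $Q$ of side $\ell$, with centers $x_Q$. On $Q$, let $\phi(j,x)=e_j\otimes\mathrm{mon}\{(x-x_Q)/\ell\}$, where $\mathrm{mon}$ lists the monomials of degree at most $\max(\alpha,\gamma)$. Let $\sum^{(t)}$ denote summation over the subjects of subsample $t$ in $Q$. Compute
$$\hat\Omega_t=\sum\nolimits^{(t)}(1-A_i)(1-Y_i)\phi(Z_i,X_i)\phi(W_i,X_i)^\top,\qquad t=1,2,$$
$$\hat b_1=\sum\nolimits^{(1)}A_i(1-Y_i)\phi(W_i,X_i),\qquad \hat b_2=\sum\nolimits^{(2)}(1-A_i)Y_i\,\phi(Z_i,X_i).$$

3. For each subject of subsample 3 in $Q$, form
$$u_i=\begin{pmatrix}(1-A_i)e_{Z_i}\\ A_i\det\hat\Omega_1-(1-A_i)\hat b_1^\top\operatorname{adj}(\hat\Omega_1)\phi(Z_i,X_i)\end{pmatrix},$$
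$$v_i=\begin{pmatrix}(1-Y_i)e_{W_i}\\ Y_i\det\hat\Omega_2-(1-Y_i)\phi(W_i,X_i)^\top\operatorname{adj}(\hat\Omega_2)\hat b_2\end{pmatrix}.$$

4. Partition every $Q$ into fine cubes $J$ of side $\lambda\ell$. Using subsample 3, set
$$\Sigma_J(\beta)=\sum_{i:X_i\in J}e^{-\beta A_iY_i}u_iv_i^\top,\qquad V(\beta)=\sum_J\det\Sigma_J(\beta).$$
Only the last diagonal entry of $\Sigma_J$ involves $\beta$, so $V(\beta)=e^{-\beta}T_1-T_0$ for statistics $T_0$ and $T_1$.

5. Let $e^{-\hat\beta}$ be the point of $[e^{-B},e^B]$ nearest to $T_0/T_1$. Set $\hat\beta=0$ if $T_1=0$.

**Theorem 1** (Upper bound). *There is a constant $K=K(k,d,\alpha,\gamma,B)$ such that Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P}E_P(\hat\beta-\beta_0)^2\le Kn^{-2\vartheta_k}.$$

Theorem 1 is proved in Appendix A.

### 2.3 A lower bound with the same exponent

Call a probability table $P^*_{ay}=e^{\beta_*ay}F_a^*G_y^*$ *regular* if all four factors have positive entries and $F_0^*,F_1^*,G_0^*$ are nonsingular. Let $\mathcal P(P^*,\varepsilon)$ consist of the laws in $\mathcal P$ for which every entry of $p(x)P_{ay}(x)$ is within $\varepsilon$ of the corresponding entry of $P^*_{ay}$, for all $x,a,y$.

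**Theorem 2** (Lower bound). *Fix a regular table $P^*$ and a sufficiently large $B$, depending on $P^*,k,d,\alpha,\gamma$. For all $\varepsilon,\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P(P^*,\varepsilon)}P\left(|\tilde\beta-\beta_0|\ge n^{-\vartheta_k-\eta}\right)\ge\frac12 ,$$
*where the infimum is over all estimators.*

A regular table can have $Z=W=U$ with probability arbitrarily close to one. The lower bound is therefore not caused by weak negative controls.

The laws used in the proof also arise from populations with arbitrarily small infection risk. In these populations, the marginal causal log risk ratio is arbitrarily close to $\beta_0$ (Appendix B). The lower bound thus applies to that parameter as well.

The proof occupies Appendices B–D, but the role of $k$ can be explained briefly. To imitate a change in $\beta_0$ at one vaccinated case, we perturb $L$ and $R$ together near that subject. The perturbation must be invisible at neighboring subjects. Making it vanish at a neighbor at relative distance $r$ costs a factor $r^{-\bar\alpha}$ in $L$ and $r^{-\bar\gamma}$ in $R$.

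Now (3) is linear in $C(x)$, which need not be smooth. We can therefore expand each neighbor's contribution into terms in which $C$ has a single nonzero entry. Each such term sees only one column of $L$ and one row of $R$. By perturbing the cheapest of the $k$ columns and the cheapest of the $k$ rows, we pay only the $k$th root of the total cost.

**Corollary 1** (Minimax exponent). *For sufficiently large $B$,*
$$\inf_{\tilde\beta}\sup_{P\in\mathcal P}\{E_P(\tilde\beta-\beta_0)^2\}^{1/2}=n^{-\vartheta_k+o(1)}.$$
*This quantity is $O(n^{-1/2})$ if and only if $s\ge d/2$. If $s<d/2$, then $\vartheta_k$ is strictly decreasing in $k$, with limit $s/d$.*

The corollary follows from Theorems 1 and 2, because $(ks+\sigma)/(kd+2\sigma)$ is the weighted average of $s/d$ and $1/2$ with weights $kd$ and $2\sigma$.

## 3 Numerical Illustration

The table evaluates the exponents for $d=10$. Larger values mean faster convergence.

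| $(\alpha,\gamma)$ | Product rate (1) | $k=1$ | $k=2$ | $k=5$ | Limit in $k$ |
|---|---|---|---|---|---|
| $(1,1)$ | 0.167 | 0.286 | 0.250 | 0.222 | 0.200 |
| $(3,0)$ | 0.188 | 0.333 | 0.318 | 0.308 | 0.300 |
| $(2,2)$ | 0.286 | 0.429 | 0.417 | 0.407 | 0.400 |
| $(3,3)$ | 0.375 | 0.500 | 0.500 | 0.500 | 0.500 |

The column $k=1$ corresponds to no hidden confounder. In the last row, the parametric bridge model can be dropped at no cost in rate. In the other rows, even a binary hidden confounder has a polynomial cost.

## 4 Discussion

Within the class $\mathcal P$, the parametric bridge model of Li et al. (2022a) can be replaced by combined smoothness $d/2$ without losing the root-$n$ rate. No smaller combined smoothness suffices, and below the threshold the best exponent depends on the size of the hidden confounder.

The results have several limits. Below the threshold, the bounds agree only up to a factor $n^{o(1)}$. The lower bound uses the roughness of $p$ and $C$, and faster rates may be possible if either is smooth or known. Algorithm 1 requires $\alpha$ and $\gamma$ and is designed to establish the rate; we make no claim about its performance in moderate samples. Continuous confounders are not covered.

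## Appendix A. Proof of Theorem 1

Here $K$ and $c$ denote positive constants depending only on $k,d,\alpha,\gamma,B$. Step 1 of the algorithm fails with exponentially small probability, and the loss is bounded. We may therefore treat the subsamples as independent Poisson processes with intensity $mP$, where $m=n/6$. Note that $c\le m\ell^d\le K$.

The following identity is known (Dereziński et al., 2020).

**Lemma 1.** *Let $\Sigma=\sum_iu(O_i)v(O_i)^\top$, where the $O_i$ form a finite Poisson process and $u,v$ are bounded. Every minor of $\Sigma$ is unbiased for the corresponding minor of $E\Sigma$.*

*Proof.* Expand the minor by linearity in its rows, assigning one point to each row. Terms with a repeated point have proportional rows and vanish. The expected sum over distinct points is the integral against the product intensity. This integral is the same expansion for $E\Sigma$. ∎

**Mean.** Fix $Q$. Let $\Omega,b_1,b_2$ be the expectations of $\hat\Omega_t,\hat b_1,\hat b_2$.

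The matrix formed by stacking $\hat\Omega_1$ on $\hat b_1^\top$ has the form in Lemma 1. By Cramer's rule, $\det\hat\Omega_1$ and the entries of $\hat b_1^\top\operatorname{adj}(\hat\Omega_1)$ are its maximal minors, up to sign. They are therefore unbiased for $\det\Omega$ and $b_1^\top\operatorname{adj}(\Omega)$. The same argument applies to $(\hat\Omega_2,\hat b_2)$. Define

$$\tilde\rho_z(x)=\det(\Omega)\rho_z(x)-b_1^\top\operatorname{adj}(\Omega)\phi(z,x),$$
$$\tilde h_w(x)=\det(\Omega)h_w(x)-\phi(w,x)^\top\operatorname{adj}(\Omega)b_2 .$$

Apply Lemma 1 to $\Sigma_J$, given the first two subsamples. The resulting determinant is linear in the first subsample's minors, through its last row. It is linear in the second subsample's minors, through its last column. Independence and (3) give

$$E\det\Sigma_J(\beta_0)=\det\left\{m\int_J\begin{pmatrix}I\\ \tilde\rho^\top\end{pmatrix}C\begin{pmatrix}I&\tilde h\end{pmatrix}p\,dx\right\}. \tag{5}$$

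**Bias.** By Taylor's theorem, $\rho_z(x)=t^\top\phi(z,x)+\mathrm{rem}_z(x)$ on $Q$ for some vector $t$. The remainder is at most $K\ell^\alpha$, and its oscillation on any fine cube is at most $K\ell^\alpha\lambda^{\bar\alpha}$. For $\alpha=0$, take $t=0$.

Since $\mathbf 1^\top P_{10}=\rho^\top C$, we have $b_1^\top=t^\top\Omega+b_0^\top$ with $|b_0|\le K\ell^\alpha$. Therefore

$$\tilde\rho_z=\det(\Omega)\,\mathrm{rem}_z-b_0^\top\operatorname{adj}(\Omega)\phi(z,\cdot).$$

Its oscillation on $J$ is at most $K\ell^\alpha\lambda^{\bar\alpha}$. Likewise, that of $\tilde h$ is at most $K\ell^\gamma\lambda^{\bar\gamma}$.

Subtracting constant vectors from $\tilde\rho$ and $\tilde h$ in (5) amounts to row and column operations, which preserve the determinant. So (5) is at most $K\lambda^{(k+1)d}\ell^s\lambda^\sigma$ in absolute value. There are at most $Kn\lambda^{-d}$ fine cubes. With $N=n\lambda^{kd}$,

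$$|EV(\beta_0)|\le KN\ell^s\lambda^\sigma. \tag{6}$$

**Slope.** The same calculation gives

$$ET_1=\sum_Q\sum_{J\subset Q}(\det\Omega)^2\left\{m\int_JP(A=Y=1\mid x)\,p\,dx\right\}\det\left\{m\int_JCp\,dx\right\}.$$

A real matrix whose quadratic form is at least $c|t|^2$ has positive determinant and all singular values at least $c$. By Assumption 2, this applies to $\lambda^{-d}m\int_J\Gamma Cp\,dx$. Since the monomials are linearly independent, it also applies to

$$(\Gamma\otimes I)\Omega=m\int_Q(\Gamma C)\otimes(\mathrm{mon}\,\mathrm{mon}^\top)\,p\,dx .$$

Thus every term of $ET_1$ has the sign of $\det\Gamma$ and magnitude at least $c\lambda^{(k+1)d}$. Hence

$$|ET_1|\ge cN. \tag{7}$$

**Variance.** Let $n_J$ count the subjects of subsample 3 in $J$. For $|\beta|\le B$, the Cauchy–Binet formula gives

$$|\det\Sigma_J(\beta)|\le\Xi_Q\binom{n_J}{k+1},$$

where $\Xi_Q$ is a fixed polynomial in the counts of the first two subsamples in $Q$. In particular, $E\Xi_Q^2\le K$.

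The $n_J$ are independent Poisson variables with means at most $K\lambda^d$, and they are independent of $\Xi_Q$. Hence

$$E\Big\{\sum_{J\subset Q}\binom{n_J}{k+1}\Big\}^2\le K\lambda^{kd}.$$

Different coarse cubes contribute independently, so $\operatorname{Var}V(\beta)\le KN$. Using two values of $\beta$ gives $\operatorname{Var}T_1\le KN$.

**Conclusion.** We have $|T_0/T_1-e^{-\beta_0}|=|V(\beta_0)/T_1|$. By (7) and Chebyshev's inequality, $|T_1|\ge cN/2$ except with probability $K/N$. With (6), this yields

$$E(\hat\beta-\beta_0)^2\le K\left(\ell^{2s}\lambda^{2\sigma}+\frac1{n\lambda^{kd}}\right)\le Kn^{-2\vartheta_k}.\qquad∎$$

## Appendix B. Perturbed models and a local signed update

Fix an integer $M\ge2$, and numbers $0<\ell\le1$ and $0<\lambda\le1/2$. Their values are chosen in Appendix D. Constants may now also depend on $M$, $P^*$ and $\varepsilon$, but not on $\ell$, $\lambda$ or $n$.

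### B.1 The models

Measure $x$ in units of $\ell$. The *sites* are the points $v\in\{0,\dots,\lfloor1/\ell\rfloor\}^d$. Site $v$ has a core $\mathcal I_v=v+[0,1)^d$ and a box $\mathcal B_v=v+[-1,2)^d$. Distinct sites are *adjacent* if their boxes meet.

A local parameter is a triple $\tau_v=(\xi_v,f_v,g_v)$ of $k\times k$ matrix functions on $\mathbb R^d$ that vanish outside $\mathcal B_v$. Its norm is $\max(\|\xi_v\|_0,\|f_v\|_\alpha,\|g_v\|_\gamma)$. A *state* $\tau=(\tau_v)_v$ has all these norms at most one.

Let $C_*,L_*,R_*$ be the matrices in (3) for $P^*$. For a small fixed $\kappa>0$, put

$$C=C_*+\kappa\sum_v\xi_v,\qquad L=L_*+\kappa\ell^\alpha\sum_vf_v,\qquad R=R_*+\kappa\ell^\gamma\sum_vg_v .$$

For a point $\omega=(x,a,y,z,w)$, define the unnormalized density

$$\Lambda_{\tau,\beta}(\omega)=e^{\beta ay}(L^aCR^y)(x)_{zw}.$$

**Lemma 2.** *Let $B$ be large, and let $\kappa$ and $|\beta-\beta_*|$ be small. For every state $\tau$, the law with density proportional to $\Lambda_{\tau,\beta}$ belongs to $\mathcal P(P^*,\varepsilon)$ and has $\beta_0=\beta$. Moreover, $c_0\le\Lambda_{\tau,\beta}\le1-c_0$ for a constant $c_0>0$.*

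*Proof.* Each point lies in at most $3^d$ boxes. So $C,L,R$ are uniformly close to $C_*,L_*,R_*$, and

$$F_0=F_0^*,\qquad F_1=LF_0^*,\qquad G_0=(F_0^*)^{-1}C,\qquad G_1=G_0R$$

have positive entries. For any $\delta\in(0,1)$, give the target population a density proportional to $\delta^ye^{\beta ay}F_a(x)_{zu}G_y(x)_{uw}$. Select each individual with probability $\delta^{1-y}$. Generate $Y(a)$ by comparing an independent uniform variable with the population risk given $(a,U,X)$. Then Assumption 1 holds, and the selected law is proportional to $\Lambda_{\tau,\beta}$.

Closeness to $P^*$ gives the bounds on $\Lambda$, the $\varepsilon$ condition, and Assumption 2 with $\Gamma=2C_*^{-1}$. In the original units, $\|L-L_*\|_\alpha$ and $\|R-R_*\|_\gamma$ are $O(\kappa)$. Normalization changes neither $L$ nor $R$, so (4) gives Assumption 3. ∎

In this construction, infection risks are uniformly $O(\delta)$, and the marginal causal log risk ratio is $\beta+O(\delta)$. The observed law does not depend on $\delta$.

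### B.2 The update

Put $d_0=3\sqrt d$. Choose a smooth, radially nonincreasing function $\psi$ that equals one for $|t|\le d_0$ and zero for $|t|\ge2d_0$. Let $\pi(t)=\psi(t)-\psi(2t)$. Then $\pi\ge0$ is supported on $d_0/2\le|t|\le2d_0$, and

$$\sum_{r\in\{1,1/2,1/4,\dots\}}\pi(t/r)=1\qquad\text{for }0<|t|\le d_0 .$$

Let $\boldsymbol\omega=(\omega_i)$ be a finite list of points. If $x_i\in\mathcal I_v$, define

$$\chi_i(\boldsymbol\omega)=\sum_{(r_j):\ \prod_jr_j\ge\lambda^k}\ \prod_j\pi\Big(\frac{x_j-x_i}{r_j}\Big). \tag{8}$$

Here $j$ ranges over the other points in $\mathcal B_v$, and each $r_j$ ranges over $1,1/2,1/4,\dots$. Thus $0\le\chi_i\le1$, and $\chi_i=1$ when there are no other points. Write

$$\Phi_{\boldsymbol\omega}(\tau)=\prod_i\Lambda_{\tau,0}(\omega_i).$$

A *local kernel at $v$* assigns to each state a countably supported signed measure on states. It changes only $\tau_v$, and the signed measure of the new value depends only on the parameters at $v$ and adjacent sites. Its norm is the supremum of the total variations of these measures.

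**Lemma 3** (Local update). *For each site $v$ there is a local kernel $\mathcal V_v$ of norm at most $K\ell^{-s}\lambda^{-\sigma}\log^M(1/\lambda)$ such that*

$$\mathcal V_v\Phi_{\boldsymbol\omega}=\Big\{\sum_{i:\,x_i\in\mathcal I_v}a_iy_i\,\chi_i(\boldsymbol\omega)\Big\}\Phi_{\boldsymbol\omega} \tag{9}$$

*for every list $\boldsymbol\omega$ with at most $M$ points in $\mathcal B_v$.*

*Proof.* Fix the current state. Points outside $\mathcal B_v$ contribute the same factor to both sides, so we ignore them.

*Step 1: expressions that a signed measure can produce.* Let $1\le m\le M$. Take bounded matrix functions $D_1,\dots,D_m$ on $\mathcal B_v$, and matrix functions $f,g$ vanishing outside $\mathcal B_v$. Define

$$\mathcal E[D;f,g](\omega_1,\dots,\omega_m)=\frac{\partial^2}{\partial t\,\partial t'}\bigg|_{t=t'=0}\ \prod_{j=1}^m\big\{(L+tf)^{a_j}D_j(R+t'g)^{y_j}\big\}(x_j)_{z_jw_j}.$$

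This is linear in each of $D_1,\dots,D_m,f,g$. We claim that there is a finitely supported signed measure on new values of $\tau_v$ of norm at most one, with two properties:

- Its total variation is at most $K\ell^{-s}\|f\|_\alpha\|g\|_\gamma\prod_j\|D_j\|_0$.
- For a list of exactly $m$ points, its integral of $\Phi_{\boldsymbol\omega}$ is the sum of $\mathcal E[D;f,g]$ over all orderings of the list. For any other list of at most $M$ points, the integral is zero.

By linearity, assume $\|D_j\|_0=1$, $\|f\|_\alpha=\ell^\alpha$ and $\|g\|_\gamma=\ell^\gamma$. On $\mathcal B_v$, replace $(C,L,R)$ by $(\sum_jt_jD_j,\ L+tf,\ R+t'g)$. For $t_j,t,t'\in[0,1]$, this amounts to replacing $\tau_v$ by a triple $\tau_v'$ of norm at most some constant $K_1$.

After this replacement, $\Phi_{\boldsymbol\omega}$ is homogeneous in $(t_1,\dots,t_m)$, with degree equal to the number of points. Its coefficient of $t_1\cdots t_m\,tt'$ is therefore the required quantity. By polynomial interpolation, that coefficient is a fixed linear combination of values on a finite grid.

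The triples $\tau_v'$ may have norm above one. However, $\Phi_{\boldsymbol\omega}$ evaluated at $\theta\tau_v'$ is a polynomial in $\theta$ of degree at most $3M$. Its value at $\theta=1$ is a fixed linear combination of its values at $3M+1$ points of $[0,1/K_1]$. This proves the claim.

*Step 2: isolating one point.* Let $E_{ll'}=e_le_{l'}^\top$. Fix $z,w\in\{1,\dots,k\}$. For $j=2,\dots,m$, fix labels $l_j,l_j'\in\{1,\dots,k\}$ and dyadic scales $r_j\le1$ with $\prod_jr_j\ge\lambda^k$.

The labels $l_j$ divide the scales into $k$ groups, some possibly empty, and so do the labels $l_j'$. Hence we can choose $l$ and $l'$ such that

$$\prod_{j:\,l_j=l}r_j\ge\lambda,\qquad\prod_{j:\,l_j'=l'}r_j\ge\lambda. \tag{10}$$

Choose a smooth, compactly supported vector field $H$ with $H(t)=t/|t|^2$ on the support of $\pi$. Define

$$I^\alpha_j(x)=\begin{cases}\psi\{4(x-x_1)/r_j\},&\alpha\le1,\\[2pt] 1-r_j^{-1}(x-x_1)^\top H\{(x_j-x_1)/r_j\},&\alpha>1,\end{cases}$$

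and define $I_j^\gamma$ in the same way. These functions equal one at $x_1$. They vanish at $x_j$ whenever $\pi\{(x_j-x_1)/r_j\}\ne0$.

Let $\varphi$ be a smooth cutoff that equals one on $\mathcal I_v$ and is supported in the interior of $\mathcal B_v$. We use translates of one cutoff at all sites. Set

$$f=\varphi\prod_{j:\,l_j=l}I_j^\alpha\cdot E_{zl},\qquad g=\varphi\prod_{j:\,l_j'=l'}I_j^\gamma\cdot E_{l'w},$$

$$D_1=1_{\mathcal I_v}(LCR)_{zw}E_{ll'},\qquad D_j=C_{l_jl_j'}E_{l_jl_j'}\quad(j\ge2),$$

and put $\Pi=\prod_{j\ge2}\pi\{(x_j-x_1)/r_j\}$.

Suppose $\Pi\ne0$ and $j\ge2$. Then $(fD_j)(x_j)=0$, because either $l_j\ne l$ or $I_j^\alpha(x_j)=0$. Similarly, $(D_jg)(x_j)=0$. Both derivatives in $\mathcal E$ must therefore act on the first factor, where

$$(fD_1g)(x_1)=1_{\mathcal I_v}(x_1)\,(LCR)(x_1)_{zw}\,E_{zw}.$$

Summing over $z,w$ restores $LCR$ at $x_1$. Summing over $l_j,l_j'$ restores $C$ at $x_j$. Consequently,

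$$\sum_{z,w,\ \text{labels},\ \text{scales}}\Pi\,\mathcal E[D;f,g]=1_{\mathcal I_v}(x_1)\,a_1y_1\,\chi_1(\boldsymbol\omega)\,\Phi_{\boldsymbol\omega}. \tag{11}$$

*Step 3: removing the dependence on the locations.* Step 1 requires functions that are fixed in advance, whereas $\Pi$, $f$ and $g$ depend on $x_1,\dots,x_m$. We separate the variables.

Say that a function of $(x_1,\dots,x_m,x,x')\in\mathcal B_v^{m+2}$ has *cost* at most $T$ if it is a countable sum of products $u_1(x_1)\cdots u_m(x_m)\tilde f(x)\tilde g(x')$ with

$$\sum\|\tilde f\|_\alpha\|\tilde g\|_\gamma\prod_j\|u_j\|_0\le T .$$

Costs are submultiplicative up to a constant, because Hölder norms are.

Let $\varpi$ be a fixed smooth function of compact support, and let $r\le1$. Expand $\varpi(t/r)$ in a Fourier series on a sufficiently large fixed cube. Its coefficient at frequency $\nu$ is a constant times $r^d\hat\varpi(r\nu)$. Rapid decay of $\hat\varpi$ gives, for each $b\ge0$,

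$$\sum_\nu r^d|\hat\varpi(r\nu)|(1+|\nu|)^b\le K_br^{-b}.$$

Sines and cosines of a difference split into products. Taking $b=0$ shows that $\Pi$ and the entries of $H\{(x_j-x_1)/r_j\}$ have bounded cost. So $I_j^\alpha(x)$ has cost at most $K/r_j$ when $\alpha>1$. Taking $b=\alpha$ shows that its cost is at most $Kr_j^{-\alpha}$ when $\alpha\le1$. The same reasoning applies to $I_j^\gamma(x')$.

By (10), the function

$$\Pi\cdot\varphi(x)\prod_{j:\,l_j=l}I_j^\alpha(x)\cdot\varphi(x')\prod_{j:\,l_j'=l'}I_j^\gamma(x')$$

has cost at most $K\lambda^{-\bar\alpha-\bar\gamma}=K\lambda^{-\sigma}$. Every $\tilde f$ and $\tilde g$ in its expansion contains the factor $\varphi$, and so extends by zero outside the box.

Insert this expansion into (11) and absorb each $u_j$ into $D_j$. By multilinearity, the left side of (11) becomes an absolutely convergent sum of the expressions in Step 1. Their arguments no longer depend on the list.

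There are at most $K\log^M(1/\lambda)$ choices of labels and scales. Add the corresponding signed measures, divide by $(m-1)!$, and sum over $m=1,\dots,M$. Each point comes first in $(m-1)!$ orderings, which gives (9) with the stated norm. The construction reads only $\tau_v$ and the values of $C,L,R$ on $\mathcal B_v$, so the kernel is local. ∎

## Appendix C. From signed updates to prior distributions

The kernels of Lemma 3 are signed and their boxes overlap. We need a prior that remains nonnegative after all of them have acted. The construction uses heaps of pieces (Cartier and Foata, 1969; Viennot, 1986) and the induction of Dobrushin (1996).

**Lemma 4** (Positivity). *Order the sites arbitrarily. There is $c_1=c_1(d)>0$ with the following property. If $\mathcal W_v$ are local kernels of norm at most $c_1$, then some countably supported probability measure $\mu$ on states satisfies $\mu\prod_v(I+\mathcal W_v)\ge0$.*

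*Proof.* For a set $T$ of sites, let $\overline T$ consist of $T$ and all sites adjacent to it. Then $|\overline T|\le\Delta|T|$ with $\Delta=5^d$. Put $D=3\Delta^22^\Delta$, and choose $c_1$ so that $t=Dc_1$ satisfies $(1+2t)^\Delta\le2$.

*Construction.* A *move* assigns a new local parameter to one site. Apply a finite sequence of moves to the zero state. Give each move the signed weight that $\mathcal W_v$ assigns to it at the current state.

Swapping consecutive moves at distinct nonadjacent sites changes neither their weights nor the final state. A *heap* is an equivalence class of sequences under such swaps. Give a heap $\mathfrak h$ the mass

$$\tilde\mu(\mathfrak h)=\prod_{\text{moves of }\mathfrak h}D\,|\text{weight}| .$$

*The total mass is finite.* Place each move one layer above the highest earlier move at the same or an adjacent site. The successive layers occupy sets of sites $T_1,T_2,\dots$ with $T_{j+1}\subset\overline{T_j}$. For given layers, sum over the new parameter values, starting with the last move. This gives mass at most $t^{\sum_j|T_j|}$.

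The sum of these bounds over all continuations of a layer $T$ is at most $2^{|T|}$. This follows by induction on the maximal number of further layers, since

$$\sum_{T'\subset\overline T}(2t)^{|T'|}\le(1+2t)^{\Delta|T|}\le2^{|T|}.$$

There are finitely many first layers, so the total mass is finite. The empty heap has mass one. Let $\mu$ be the law of the final state under the normalized $\tilde\mu$.

*Effect of the kernels.* Applying $\prod_v(I+\mathcal W_v)$ appends one move at each site of some set $T$, in site order, and sums over $T$. Fix a resulting heap $\mathfrak h$, and call $T$ *removable* if $\mathfrak h$ can arise in this way.

The appended moves must be the last moves at the sites of $T$. So $T$ determines both these moves and the preceding heap. The new signed mass of $\mathfrak h$ is therefore

$$\tilde\mu(\mathfrak h)\sum_{T\text{ removable}}\ \prod_{v\in T}\zeta_v, \tag{12}$$

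where $\zeta_v$ is $1/D$ times the sign of the weight of the last move at $v$.

A set $T$ is removable exactly when each $v\in T$ meets two conditions:

- The heap contains a move at $v$.
- Every move at an adjacent site $v'$ that follows the last move at $v$ is itself the last move at $v'$, with $v'\in T$ and $v'>v$.

Hence $T$ is removable if and only if each of its connected components is.

*The sum in (12) is positive.* Let $\mathcal Z(O)$ be that sum restricted to subsets of a set $O$ of sites, so $\mathcal Z(\emptyset)=1$. We show by induction on $|O|$ that $\mathcal Z(O)\ge\mathcal Z(O\setminus v)/2>0$ for every $v\in O$. Separating the component that contains $v$ gives

$$\mathcal Z(O)=\mathcal Z(O\setminus v)+\sum_{T}\mathcal Z(O\setminus\overline T)\prod_{v'\in T}\zeta_{v'},$$

where $T\subset O$ ranges over connected removable sets containing $v$.

By induction, $0<\mathcal Z(O\setminus\overline T)\le2^{\Delta|T|}\mathcal Z(O\setminus v)$. At most $\Delta^{2j}$ connected sets of size $j$ contain $v$, as is seen by walking around a spanning tree. So the last sum has absolute value at most

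$$\mathcal Z(O\setminus v)\sum_{j\ge1}\left(\frac{\Delta^22^\Delta}{D}\right)^j=\frac12\mathcal Z(O\setminus v).$$

This completes the induction. Thus (12) is nonnegative for every heap, and passing to final states proves the lemma. ∎

## Appendix D. Proof of Theorem 2

Suppose first that $s\ge d/2$. Use the zero state with $\beta=\beta_*$ and with $\beta=\beta_*+3n^{-1/2-\eta}$. The squared Hellinger distance between the two sample laws is $O(n^{-2\eta})$, which proves the claim.

Now let $s<d/2$. Set

$$\ell^d=n^{-1-\eta},\qquad \lambda=n^{-(1-2s/d)/(kd+2\sigma)},\qquad M=\lceil1/\eta\rceil+1,$$

$$\epsilon_n=c\,\ell^s\lambda^\sigma(\log n)^{-M}=c\,n^{-\vartheta_k-\eta s/d}(\log n)^{-M}.$$

For large $n$, we have $\epsilon_n\ge3n^{-\vartheta_k-\eta}$.

**The priors.** By Lemma 3, for small $c$ the local kernels $\mathcal W_v=\exp(\epsilon_n\mathcal V_v)-I$ have norm at most $c_1$. Take $\mu_1$ from Lemma 4, and put $\mu_0=\mu_1\prod_v(I+\mathcal W_v)\ge0$. By (9),

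$$\int\Phi_{\boldsymbol\omega}\,d\mu_0=\exp\Big\{\epsilon_n\sum_ia_iy_i\chi_i(\boldsymbol\omega)\Big\}\int\Phi_{\boldsymbol\omega}\,d\mu_1 \tag{13}$$

whenever every box contains at most $M$ points of $\boldsymbol\omega$. The empty list shows that $\mu_0$ has mass one. We compare the hypotheses

$$H_0:\ \tau\sim\mu_0,\ \beta=\beta_*,\qquad\qquad H_1:\ \tau\sim\mu_1,\ \beta=\beta_*+\epsilon_n .$$

By Lemma 2, both are supported on $\mathcal P(P^*,\varepsilon)$.

**A more informative experiment.** Draw $n'=\lceil2n/c_0\rceil$ independent uniform points $\omega_i$. Accept each with probability $\Lambda_{\tau,\beta}(\omega_i)$, and reveal all points and all decisions.

Given $\tau$, the accepted points are independent draws from the observed-data law. At least $n$ are accepted with probability tending to one, uniformly in $\tau$. It suffices to show that the total variation distance between $H_0$ and $H_1$ in this experiment tends to zero.

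**Clusters and bad points.** Link two points if they share a box, and call the connected components *clusters*. A cluster with more than $M$ points contains a tree on $M+1$ points. The probability that such a cluster exists is at most

$$Kn(n\ell^d)^M=Kn^{1-M\eta}\to0 .$$

Call point $i$ *bad* if there is a nonempty set of fewer than $M$ other points, each within distance $d_0$ of $x_i$, with

$$\prod_j|x_j-x_i|\le(2d_0)^M\lambda^k .$$

Distances are in units of $\ell$. Suppose that all clusters have at most $M$ points and that $i$ is not bad. Then the restriction on scales in (8) omits no nonzero term. So $\chi_i=1$ in every sublist containing $i$.

A product of $j$ independent uniform variables on $[0,1]$ is at most $t\le1$ with probability $t\sum_{b<j}\log^b(1/t)/b!$. Apply this to the quantities $(|x_j-x_i|/d_0)^d$, and use $n'\ell^d\le K$. The number $N_{\rm bad}$ of bad points then satisfies

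$$EN_{\rm bad}\le Kn\lambda^{kd}(\log n)^M. \tag{14}$$

**Comparison of the hypotheses.** The points have the same law under both hypotheses. Condition on them, and suppose that all clusters have at most $M$ points.

For a cluster $\mathcal C$ and a state $\tau$, let $\mathbb Q^1_{\mathcal C,\tau}$ be the product Bernoulli law of its decisions at $\beta_*+\epsilon_n$. By inclusion–exclusion, there is a unique signed measure $\mathbb Q^0_{\mathcal C,\tau}$ on these decisions such that, for every $T\subset\mathcal C$,

$$\mathbb Q^0_{\mathcal C,\tau}(\text{all of }T\text{ accepted})=\exp\Big[\sum_{i\in T}a_iy_i\{\beta_*+\epsilon_n\chi_i(\boldsymbol\omega_T)\}\Big]\Phi_{\boldsymbol\omega_T}(\tau).$$

It has mass one, and each of its atoms differs from the corresponding atom of $\mathbb Q^1_{\mathcal C,\tau}$ by at most $K\epsilon_n$. The latter atoms are at least $c_0^M$. So for large $n$, $\mathbb Q^0_{\mathcal C,\tau}$ is a probability measure, and the squared Hellinger distance between the two is at most $K\epsilon_n^2$. They coincide if $\mathcal C$ has no bad point.

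Under $H_j$, the conditional law of all decisions is

$$\int\bigotimes_{\mathcal C}\mathbb Q^j_{\mathcal C,\tau}\ d\mu_1(\tau),\qquad j=0,1 .$$

For $j=1$, this is the definition. For $j=0$, apply (13) to every sublist, and note that $\chi_i$ involves only the cluster of $i$.

The mixing measure is the same in both expressions. By convexity of total variation and subadditivity of squared Hellinger distance over products, the conditional total variation distance is at most $K\epsilon_nN_{\rm bad}^{1/2}$. By (14) and Jensen's inequality, its expectation is at most

$$K\left(n\,\ell^{2s}\lambda^{2\sigma+kd}\right)^{1/2}=Kn^{-\eta s/d}\to0 .$$

The two error probabilities of any test of $H_0$ against $H_1$ therefore sum to at least $1-o(1)$. Given an estimator, consider the test that picks the hypothesis whose $\beta$ is nearer to it. This test errs only when the estimation error is at least $\epsilon_n/2\ge n^{-\vartheta_k-\eta}$. The theorem follows. ∎
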